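# A Multiplier-Free Proof of the Contact Theorem for the State-Constrained Double Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev and Kolmanovsky studied the minimum-norm control of the double integrator whose output stays between two disjoint piecewise linear bounds, with position and velocity prescribed at the knots and the positions strictly between the bounds. They proved that, between consecutive knots, the optimal control is continuous and piecewise linear, and the output has at most two contact points, arranged in one of four patterns. We give a short, self-contained proof of this theorem. A cubic tangent to the bounds at two points of one grid interval stays within the bounds between those points. The optimal output is therefore a single cubic from its first contact to its last, and the four patterns follow at once. No multiplier rule is used; the discreteness of the multipliers is obtained as a consequence.

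**Key Words.** Double integrators, state constraints, contact points, Hermite interpolation, cubic splines.

## 1. Introduction

The subject of this paper is the following minimum-norm problem:

$$\min\ \|u\|, \tag{1a}$$

$$\text{s.t.}\quad \ddot x(t)=u(t),\quad x(t_i)=y_i,\quad \dot x(t_i)=s_i,\quad i=0,\dots,n, \tag{1b}$$

$$e(t)\le x(t)\le d(t)\ \text{ for all } t\in[a,b],\qquad u\in L^2[a,b]. \tag{1c}$$

Here $a=t_0<\dots<t_n=b$, and $\|\cdot\|$ is the norm of $L^2[a,b]$. The bounds $e<d$ are continuous on $[a,b]$ and linear on each $[t_i,t_{i+1}]$. The slopes $s_i$ are arbitrary. Except in Section 3, we assume that

$$e(t_i)<y_i<d(t_i),\qquad i=0,\dots,n. \tag{2}$$

Dontchev and Kolmanovsky (Ref. 1, Theorem 2.1) showed that the optimal control is piecewise linear, and they listed the ways in which the optimal output can meet the bounds. Their reduction of the problem to finite dimensions rests on this theorem.

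The analysis of contacts with a state constraint through multipliers is classical; see Ref. 2. For splines restricted by obstacles, see Opfer and Oberle (Ref. 3), Dontchev (Ref. 4), and Refs. 5–6. More recently, Ref. 7 classified the solutions for the double integrator under speed and control bounds. Ref. 8 did so for rest-to-rest motion around a spherical obstacle, starting from a multiplier measure. The only proof of the theorem above that we know is the one in Ref. 1, and our comparison is with that proof; we have not consulted the full texts of Refs. 2–6.

The proof in Ref. 1 has three parts.

1. A multiplier rule represents the control through two measures. It gives the continuity of the control between knots and the signs of the jumps of its derivative. The proof of this rule is referred to an analogous duality argument in Ref. 4.
2. Between two contacts with the *same* bound, the output is replaced by that bound.
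3. A Taylor expansion, combined with the jump conditions, excludes an arc on one bound together with a contact on the other.

We extend the replacement idea of part 2 to *any* two contacts in a grid interval, using a cubic in place of a line. Applied once, to the first and last contacts, it gives the whole classification before any regularity of the control is known. Parts 1 and 3 are then unnecessary. Since the control has at most three linear pieces in the interval, its continuity follows from an integration by parts.

The tools are standard. The minimum property of cubics in Lemma 2.1 is the orthogonality argument of Holladay (Ref. 9). Lemma 2.2 is an instance of the convex hull property of the Bernstein–Bézier form (Ref. 10), which is commonly used to certify that a trajectory is feasible (Ref. 11); an exact positivity criterion for cubics is given in Ref. 12. Our contribution is the observation that this certificate holds automatically between two contacts, and that this determines the contact set.

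Section 2 contains the complete proof and recovers the multipliers. In Section 3, we allow the prescribed positions to lie on the bounds. Section 4 shows that all four patterns occur.

## 2. Structure of the Solution

Throughout, *linear* and *cubic* mean of degree at most one and at most three, and controls that agree almost everywhere are identified. Outputs belong to $W^{2,2}[a,b]$ and so are $C^1$. Two functions are *tangent* at a point if they have the same value and the same slope there.

We first check that problem (1) is solvable. On $[t_i,t_{i+1}]$, let $\ell$ be the linear function with end values $y_i,y_{i+1}$, and put $\lambda=(t-t_i)/(t_{i+1}-t_i)$. For $N\ge2$, the polynomial

$$\ell+(s_i-\dot\ell)(t-t_i)(1-\lambda)^N+(s_{i+1}-\dot\ell)(t-t_{i+1})\lambda^N$$

has the prescribed end values and slopes. It tends uniformly to $\ell$ as $N\to\infty$, and $e<\ell<d$ by (2). For large $N$, these pieces form a feasible output. The feasible controls thus form a nonempty, closed, convex subset of $L^2[a,b]$, which has a unique element $u^*$ of least norm. Denote its output by $x^*$.

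Following Ref. 1, we call the $t_i$ *fixed knots*. The *active set* in the $i$th interval is

$$A_i=\{t\in[t_i,t_{i+1}]:\ x^*(t)=e(t)\ \text{or}\ x^*(t)=d(t)\}.$$

Its boundary points, where the output reaches or leaves a bound, are the *contact points*.

**Theorem 2.1** (Dontchev and Kolmanovsky). Let (2) hold. For each $i$, the set $A_i$ has one of the following forms.

- **Case 1.** It is empty.
- **Case 2.** It is one point (a single touching point).
- **Case 3.** It is an interval $[\tau_1,\tau_2]\subset(t_i,t_{i+1})$, $\tau_1<\tau_2$, on which $x^*$ coincides with one bound (a subarc).
- **Case 4.** It consists of two points, one on each bound (a touching pair).

In particular, $(t_i,t_{i+1})$ contains at most two contact points. On any interval free of fixed knots and contact points, $x^*$ is cubic and $u^*$ is linear. At every contact point, $u^*$ is continuous. Thus the unique optimal control is piecewise linear, and its jumps are confined to the fixed knots.

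We use two elementary facts. If $x^*+\epsilon\varphi$ is a feasible output for some $\epsilon>0$, then by convexity it is feasible for all smaller $\epsilon>0$. Differentiating $\|u^*+\epsilon\ddot\varphi\|^2$ at $\epsilon=0$ gives

$$\int_a^b u^*\ddot\varphi\,dt\ge0. \tag{3}$$

Also, if $v$ is linear on $[p,q]$ and $\varphi\in W^{2,2}[p,q]$, then

$$\int_p^q v\ddot\varphi\,dt=\big(v\dot\varphi-\dot v\varphi\big)\Big|_p^q. \tag{4}$$

In the next two lemmas, $t_i\le p<q\le t_{i+1}$.

**Lemma 2.1.** Let $h$ be the cubic tangent to $x^*$ at $p$ and $q$. Then $x^*=h$ on $[p,q]$ under either of the following conditions:

(a) $e<x^*<d$ on $[p,q]$;

(b) $e\le h\le d$ on $[p,q]$.

**Proof.** Let $\varphi=h-x^*$ on $[p,q]$ and $\varphi=0$ elsewhere. Since $\varphi$ and $\dot\varphi$ vanish at $p$ and $q$, the function $x^*+\epsilon\varphi$ belongs to $W^{2,2}[a,b]$ and has the prescribed data at the fixed knots. It is feasible for small $\epsilon>0$ under (a), and for $\epsilon=1$ under (b). By (3), and by (4) with $v=\ddot h$,

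$$0\le\int_p^q(\ddot h-\ddot\varphi)\ddot\varphi\,dt=-\int_p^q\ddot\varphi^{\,2}\,dt .$$

Hence $\ddot\varphi=0$, and so $\varphi=0$. ∎

**Lemma 2.2.** If a cubic $h$ is tangent to one bound at $p$ and to the other at $q$, then $e<h<d$ on $(p,q)$.

**Proof.** After an affine change of time, possibly reversing its direction, $h$ is tangent to $e$ at $0$ and to $d$ at $1$. The width $w=d-e$ is linear and positive on $[0,1]$, and

$$h(t)-e(t)=3t^2(1-t)\,w(2/3)+t^3\,w(1),$$

$$d(t)-h(t)=(1-t)^3\,w(0)+3t(1-t)^2\,w(1/3).$$

Indeed, in each identity the two sides are cubics with the same values and slopes at $0$ and $1$. Both right-hand sides are positive on $(0,1)$. ∎

**Proof of Theorem 2.1.** If $A_i$ is empty, we have Case 1, and $x^*$ is cubic on $[t_i,t_{i+1}]$ by Lemma 2.1(a). Otherwise, put

$$\tau_1=\min A_i,\qquad \tau_2=\max A_i .$$

By (2), both points lie in $(t_i,t_{i+1})$. At each of them, $x^*-e$ or $d-x^*$ attains its minimum value zero, so $x^*$ is tangent to a bound.

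*Step 1. Before the first contact and after the last.* By Lemma 2.1(a), $x^*$ is cubic on every compact subinterval of $(t_i,\tau_1)$, and hence on this whole interval. The same holds for $(\tau_2,t_{i+1})$.

*Step 2. Between the first contact and the last.* If $\tau_1=\tau_2$, we have Case 2. Otherwise, let $h$ be the cubic tangent to $x^*$ at $\tau_1$ and $\tau_2$. If the same bound is active at both points, then $h$ is that bound, by uniqueness of Hermite interpolation. If different bounds are active, then $e<h<d$ on $(\tau_1,\tau_2)$ by Lemma 2.2. In both situations, Lemma 2.1(b) gives $x^*=h$ on $[\tau_1,\tau_2]$. These are Cases 3 and 4, respectively.

*Step 3. Continuity of the control.* Let $\tau\in\{\tau_1,\tau_2\}$, and suppose that $x^*(\tau)=e(\tau)$. By Steps 1 and 2, there is an open interval $U\subset(t_i,t_{i+1})$ around $\tau$ in which $x^*<d$ and $u^*$ is linear on each side of $\tau$. Choose a smooth $\psi\ge0$ that has compact support in $U$ and equals $1$ near $\tau$. For $k\in\mathbb R$, let

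$$\varphi(t)=\psi(t)\exp\big(k(t-\tau)\big).$$

Since $\varphi\ge0$ and $x^*<d$ on its support, $x^*+\epsilon\varphi$ is feasible for small $\epsilon>0$. Write $\Delta v(\tau)=v(\tau+0)-v(\tau-0)$. Applying (3), and (4) on each side of $\tau$, we obtain

$$0\le\Delta\dot u^*(\tau)-k\,\Delta u^*(\tau). \tag{5}$$

As $k$ is arbitrary, $\Delta u^*(\tau)=0$. If $x^*(\tau)=d(\tau)$, take $U$ with $x^*>e$ and use $-\varphi$. This reverses (5) and gives the same conclusion. ∎

The multipliers, with which the proof in Ref. 1 begins, can now be read off from the control. We normalize them for the cost $\|u\|^2/2$.

**Corollary 2.1.** Let (2) hold. A feasible output $x$ is optimal if and only if there are finite nonnegative measures $\mu_1$ and $\mu_2$, supported on $\{x=e\}$ and $\{x=d\}$ respectively, such that

$$\int_a^b\ddot x\,\ddot\varphi\,dt=\int\varphi\,d(\mu_1-\mu_2) \tag{6}$$

for every $\varphi\in W^{2,2}[a,b]$ that vanishes together with $\dot\varphi$ at the fixed knots. These measures are unique, and $\mu_1+\mu_2$ is supported on at most two points of each $[t_i,t_{i+1}]$.

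**Proof.** For $x=x^*$, sum (4) over the linear pieces of $u^*$. The left-hand side of (6) becomes $\sum_\tau\Delta\dot u^*(\tau)\varphi(\tau)$, where $\tau$ runs over the contact points. By Step 3 with $k=0$, the coefficient $\Delta\dot u^*(\tau)$ is nonnegative on $e$ and nonpositive on $d$. This gives measures of the stated form.

Relation (6) determines $\mu_1-\mu_2$ away from the fixed knots. The sets $\{x=e\}$ and $\{x=d\}$ are disjoint and contain no fixed knot, so both measures are determined.

Conversely, let (6) hold and let $x+\varphi$ be feasible. Then $\varphi\ge0$ on $\{x=e\}$ and $\varphi\le0$ on $\{x=d\}$. Both sides of (6) are therefore nonnegative, and $\|\ddot x+\ddot\varphi\|\ge\|\ddot x\|$. ∎

## 3. Active Fixed Knots

Lemmas 2.1 and 2.2 do not depend on (2) once a solution exists. The same proof therefore covers data on the bounds.

**Theorem 3.1.** Replace (2) by the assumption that problem (1) has a feasible control. On each $(t_i,t_{i+1})$, the optimal control is continuous and has at most three linear pieces. The set $A=A_i\cap(t_i,t_{i+1})$ is empty, or one point, or an interval on one bound, or two points on different bounds.

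**Proof.** Existence and uniqueness follow as before. If $A$ is empty, apply Lemma 2.1(a) to the compact subintervals of $(t_i,t_{i+1})$. Otherwise, let $\tau_1=\inf A$ and $\tau_2=\sup A$. The output is tangent to a bound at every point of $A$. By continuity, it is also tangent to a bound at $\tau_1$ and at $\tau_2$, the slopes of the bounds being those on $[t_i,t_{i+1}]$. Steps 1 and 2 apply unchanged, except that an interval in Step 1 may be empty. Step 3 applies to each $\tau_j$ that is not a fixed knot. ∎

Suppose now that the conditions at $t_1,\dots,t_{n-1}$ are removed from (1b). The solution of the resulting problem also solves (1), with its own values and slopes as data, so Theorem 3.1 applies to it. This is the setting of Corollary 3.1 of Ref. 1, which is treated there by passing to a limit. Theorem 3.1 also shows that a grid interval cannot contain arcs of positive length on both bounds, a configuration mentioned as possible after that corollary.

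## 4. Examples

**Example 4.1.** Take $n=1$, $[a,b]=[-3/2,3/2]$, $e=-2$, and $d=2$. For each function below, prescribe its own values and slopes at $a$ and $b$. Here $z_+=\max\{z,0\}$, and $\delta_\tau$ is the unit mass at $\tau$.

| Case | $x(t)$ | Active set | $\mu_1$ | $\mu_2$ |
|---|---|---|---|---|
| 1 | $0$ | $\emptyset$ | $0$ | $0$ |
| 2 | $t^2-2$ | $\{0\}$ | $0$ | $0$ |
| 3 | $(\lvert t\rvert-1)_+^3-2$ | $[-1,1]$ | $6\delta_{-1}+6\delta_1$ | $0$ |
| 4 | $3t-t^3$ | $\{-1,1\}$ | $0$ | $0$ |

Each function is feasible, its data satisfy (2), and (6) follows from (4). By Corollary 2.1, each is optimal. Thus all four cases of Theorem 2.1 occur.
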